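# A Short Proof of a Corrected Characterization of Stability with Non-Responsive Couples

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit many-to-one matching with couples when all hospitals rank doctors in the same way and couples may violate responsiveness only to work in the same hospital. The main theorem of Khare and Roy (2025) asserts that a stable matching is guaranteed exactly when each couple's preference is responsive for its higher-ranked member (RF). As printed, the theorem fails in both directions, already with four doctors. We give short proofs of the following corrected statements.

(i) RF guarantees a matching that is stable apart from *package blocks*, in which a hospital takes a couple although it would refuse the lower-ranked member alone. A stronger condition, extreme altruism for the higher-ranked member, guarantees a fully stable matching.

(ii) Each condition is necessary for its notion of stability, provided that either the other couples' first choices leave two seats free in every hospital, or the other couples' preferences may be chosen.

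## 1 Introduction

Many entry-level labor markets, notably those for doctors, are cleared centrally, and some of their applicants are couples seeking two positions at once. The usual requirement on the outcome is stability: no applicant or couple should be able to find employers with whom all concerned would do better.

Gale and Shapley [3] proved that stable matchings exist when all applicants are single, and Roth [11] showed that couples can destroy existence. Klaus and Klijn [8] (see also [9]) recovered it for responsive couples when each hospital has one position. Khare, Roy and Storcken [7] showed that responsiveness does not suffice with larger capacities, because a hospital may prefer a couple with one strong and one weak member to two doctors of intermediate rank. They identified a condition on couples, *extreme altruism*, and one on hospitals, *aversion to couple diversity*, each of which restores existence.

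Khare and Roy [6] (an earlier version is [5]) consider hospitals with a common ranking of doctors, and couples who may depart from responsiveness in order to be together. Their main theorem [6, Theorem 1] states that a stable matching exists at every extension of the couples' preferences if and only if those preferences satisfy RF. We know of no proof other than theirs, and our aim is to give a simpler one.

The theorem cannot be proved exactly as printed, because each direction needs a repair.

(i) The definition of blocking in [6] admits package blocks, but the sufficiency proof overlooks them. With these blocks, RF does not guarantee stability.

(ii) The necessity proof changes the preferences of the other couples, which the statement holds fixed. With those preferences fixed, RF need not be necessary.

Our Theorem 1 makes these two repairs and no others. It proves sufficiency with package blocks disregarded. It proves necessity in every market when the other couples' preferences may be chosen, and in the printed form when the other couples leave two seats free in every hospital. Theorem 2 keeps the original definition of blocking and finds the condition that must replace RF, with the same provisos on necessity.

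We use the algorithm and the four-doctor configuration of [6]. The algorithm is a form of serial dictatorship, the standard method under a common ranking [1, 4]. The simplification lies in the analysis. For sufficiency, one chain of two inequalities replaces the two-step treatment of blocking couples and its subcases. For necessity, a count of seats reduces the whole market to four doctors, for whom two observations suffice. Example 1 and the condition in Theorem 2 are adapted from [7]. No proof below relies on an outside result.

Section 2 sets out the model, and Section 3 gives the counterexamples. Sections 4 and 5 state the two theorems, and Section 6 concludes. The proofs are in the Appendix.

## 2 The framework

The model is that of [6]. There is a finite set $H$ of at least two hospitals, with capacities $\kappa_h\ge 2$, and a set $D$ of doctors with $|D|=\sum_{h\in H}\kappa_h$. The doctors are divided into a set $S$ of singles and a nonempty set $C$ of couples $c=\{f,m\}$.

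### 2.1 Matching

A *matching* $\mu$ assigns each doctor $d$ an element $\mu(d)$ of $\bar H=H\cup\{\emptyset\}$, where $\emptyset$ means unmatched. The set $\mu(h)$ of doctors assigned to $h$ must have at most $\kappa_h$ elements. We write $\mu(c)=(\mu(f),\mu(m))$.

### 2.2 Preferences

All preferences are linear orders. We write $P$ for strict and $R$ for weak preference.

#### 2.2.1 Preferences of hospitals

Hospitals share a ranking $\succ$ of the doctors, and each couple is labeled so that $f\succ m$. Hospital $h$ has a *responsive* preference $P_h$ over sets of at most $\kappa_h$ doctors. This means that $P_h$ agrees with $\succ$ on individuals, prefers any doctor to a vacancy, and compares two sets in the same way after common members are removed.

One such preference gives the doctor of rank $r$ the value $2^{-r}$ and compares sets by total value. We call it *top-heavy*, since each doctor is worth more than all lower-ranked doctors together.

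#### 2.2.2 Preferences of doctors and couples

Each doctor $d$ has a preference $P_d$ over $\bar H$, with $\emptyset$ last. Each couple has a preference $P_c$ over $\bar H^2$ in which every pair in $H^2$ is above every pair containing $\emptyset$. A preference over $\bar H^2$ is *responsive* if, whenever one member's position is fixed, it orders the other member's positions as that member does.

**Definition 1.** $P_c$ satisfies *responsiveness violated for togetherness* (RVT) if there is a responsive preference $P^*$ such that

(i) $(h,h)\,P^*\,(x,y)$ implies $(h,h)\,P_c\,(x,y)$ for all $h\in H$ and $x,y\in\bar H$, and

(ii) $P_c$ and $P^*$ agree on pairs whose two coordinates differ.

All couples satisfy RVT throughout. We need only one consequence: for $x,x',y\in H$,

$$x\,P_f\,x' \ \text{ and }\ x'\ne y\quad\Longrightarrow\quad (x,y)\,P_c\,(x',y). \tag{1}$$

Indeed, $P^*$ makes this comparison, and $P_c$ inherits it by (i) if $x=y$ and by (ii) otherwise.

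**Definition 2.** A couple satisfies *responsiveness for $F$* (RF) if, for all $a,h\in H$, $(h,h)\,P_c\,(a,h)$ implies $h\,P_f\,a$.

RF supplies exactly the case $x'=y$ missing from (1). Thus, under RF, for all $x,x',y\in H$,

$$x\,R_f\,x'\quad\Longrightarrow\quad (x,y)\,R_c\,(x',y). \tag{2}$$

Let $P^0_C$ denote given preferences of the couples and their members. An *extension* of $P^0_C$ adds preferences for the singles, a common ranking with $f\succ m$ in every couple, and responsive preferences for the hospitals.

### 2.3 Stability

Hospital $h$ is *interested* in a set $N$ of doctors at $\mu$ if, for some $D'\subseteq\mu(h)$, the set $(\mu(h)\setminus D')\cup N$ is within capacity and is preferred to $\mu(h)$.

**Definition 3.** A pair $(h,s)$ with $s\in S$ *blocks* $\mu$ if $h\,P_s\,\mu(s)$ and $h$ is interested in $s$. A pair $((x,y),c)$ *blocks* $\mu$ if $(x,y)\,P_c\,\mu(c)$ and one of the following holds:

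(i) $x\ne y$, and each of $x,y$ already has, or is interested in, the member it is to receive;

(ii) $x=y$, and this hospital is interested in $\{f,m\}$.

A matching with no block is *stable*.

The next definition is not in [6].

**Definition 4.** A block $((x,y),c)$ is a *package block* if $y\ne\mu(m)$ and $y$ is not interested in $m$. A matching is *weakly stable* if it has no blocks other than package blocks.

A package block must have $x=y$. It must also have $\mu(f)\ne x$, because a hospital that already has $f$ and is interested in $\{f,m\}$ is interested in $m$.

**Remark 1.** Responsiveness of the hospitals has two immediate consequences.

(a) A full hospital whose doctors all outrank $d$ is not interested in any set whose best member is $d$. It would have to dismiss at least as many doctors as it takes, each better than every newcomer.

(b) Suppose that moving one doctor $d$ to $h$ benefits $d$, if single, or benefits $d$'s couple, with the partner matched and staying put. If $h$ has a doctor below $d$ other than $d$'s partner, then this move is a block, and it is not a package block.

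**Remark 2.** At a weakly stable matching, every doctor is matched and every hospital is full. There are as many vacancies as unmatched doctors, so an unmatched single, or the unmatched members of a couple, could block by taking vacancies. Such a block is not a package block.

### 2.4 Serial dictatorship

The doctors choose one at a time, in the order $\succ$. Let $A(d)$ be the set of hospitals with a vacancy at $d$'s turn. It is nonempty because there are as many seats as doctors.

A single doctor, or the member $f$ of a couple, takes the best hospital in $A(d)$ according to $P_d$. The member $m$, whose partner has already chosen, takes the $y\in A(m)$ that makes $(\mu(f),y)$ best according to $P_c$. This is Algorithm 1 of [6], written as a single pass.

## 3 Two counterexamples under RVT preferences

Both examples have $H=\{a,h\}$ and $\kappa_a=\kappa_h=2$. The first shows that RF does not guarantee a stable matching. It is essentially Example 2 of [7], with a second hospital in place of unemployment.

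**Example 1.** Let $D=\{f,m,s_1,s_2\}$, let both hospitals be top-heavy, and take the preferences in Table 1.

| $\succ$ | $P_{s_1}=P_{s_2}$ | $P_f$ | $P_m$ | $P_c$ |
|---|---|---|---|---|
| $f$ | $h$ | $a$ | $h$ | $(a,h)$ |
| $s_1$ | $a$ | $h$ | $a$ | $(h,h)$ |
| $s_2$ | | | | $(a,a)$ |
| $m$ | | | | $(h,a)$ |

*Table 1. Pairs containing $\emptyset$ follow in any responsive order.*

The couple is responsive, so it satisfies RVT and RF. By Remark 2, a stable matching $\mu$ would fill every seat. Each possibility is blocked.

- If $\mu(m)=h$, some single is at $a$ and blocks with $h$, displacing $m$.
- If $\mu(c)=(h,a)$, then $((a,a),c)$ blocks, with $f$ displacing a single.
- If $\mu(c)=(a,a)$, then $((h,h),c)$ blocks, because $\{f,m\}\,P_h\,\{s_1,s_2\}$.

So no stable matching exists. The last block is a package block. Step 1 of the sufficiency proof in [6] assumes that the hospital receiving $m$ would accept $m$ in exchange for one doctor, and this is what fails here.

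The second example shows that RF need not be necessary when all couples' preferences are fixed.

**Example 2.** Let $D$ consist of two couples $c$ and $c'$. Give $c$ and its members the preferences in Table 1, but move $(h,h)$ to the top of $P_c$. Then $c$ satisfies RVT and violates RF. Let $c'$ be responsive, with both members preferring $a$. Assigning $(h,h)$ to $c$ and $(a,a)$ to $c'$ gives each couple its first choice, so this matching is stable at every extension.

## 4 Existence of weakly stable matchings under RVT preferences

Example 2 shows that the converse needs some hypothesis on the other couples.

**Definition 5.** The couples other than $c$ *leave room* if sending each of them to its first-ranked pair leaves at least two seats free in every hospital.

This is automatic when there is only one couple, and more generally when $\kappa_h\ge 2|C|$ for all $h$.

**Theorem 1.** *Let $P^0_C$ satisfy RVT.*

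*(i) If every couple satisfies RF, then every extension of $P^0_C$ has a weakly stable matching.*

*(ii) Suppose a couple $c$ violates RF.*

- *(a) If the other couples leave room, then some extension of $P^0_C$ has no weakly stable matching, and hence no stable matching.*
- *(b) In any market, the same conclusion holds after the preferences of the other couples and their members are replaced by suitable responsive ones.*

The proof is in Appendix 7.1.

**Remark 3.** Part (i) holds with "stable" in place of "weakly stable" if hospitals are averse to couple diversity [7]. This means that $\{d,d'\}\,P_h\,\{f,m\}$ whenever $f\succ d\succ d'\succ m$. Indeed, a hospital in a package block is full of doctors above $m$ and must dismiss at least two of them, say $d\succ d'$. It prefers $\{d,d'\}$ to $\{f,m\}$, by responsiveness if $d\succ f$ and by aversion otherwise. So no package block exists.

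**Remark 4.** Theorem 1 also holds for the stability notion of McDermid and Manlove [10], restated in [2, Definition 1]. Each block in their sense is a non-package block, and each block used in our proof of part (ii) is a block in their sense.

## 5 Existence of stable matchings when package blocks count

For stability as in Definition 3, and arbitrary responsive hospitals, RF must be strengthened. The right condition is the half of extreme altruism [7, Definition 9] that concerns $f$, restricted to actual hospitals.

**Definition 6.** A couple satisfies *extreme altruism for $F$* (EAF) if, for all $a,b,h\in H$,

$$a\,P_f\,h\ \text{ and }\ a\,R_f\,b\quad\Longrightarrow\quad (a,b)\,P_c\,(h,h).$$

Taking $b=h$ shows that EAF implies RF.

**Theorem 2.** *Let $P^0_C$ satisfy RVT.*

*(i) If every couple satisfies EAF, then every extension of $P^0_C$ has a stable matching.*

*(ii) Suppose a couple $c$ violates EAF.*

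- *(a) If the other couples leave room, then some extension of $P^0_C$ has no stable matching.*
- *(b) In any market, the same conclusion holds after the preferences of the other couples and their members are replaced by suitable responsive ones satisfying EAF.*

The proof is in Appendix 7.2.

## 6 Conclusion

Under a common ranking and RVT, the condition RF of Khare and Roy guarantees weak stability, and EAF guarantees stability as they define it. Each condition is necessary when the other couples leave room or their preferences may be chosen. We have not characterized existence at every extension when the other couples' preferences are fixed and leave no room. Nor have we examined the remaining theorems of [6].

## 7 Appendix: Proofs

### 7.1 Proof of Theorem 1

**Proof of Part (i).** Let $\mu$ be the outcome of serial dictatorship. A hospital outside $A(d)$ is full of doctors who outrank $d$. By Remark 1(a), therefore, any hospital that has $d$, or is interested in a set whose best member is $d$, belongs to $A(d)$. In particular, no single doctor blocks.

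Suppose $((x,y),c)$ is a block but not a package block. Both members of $c$ are matched, so $x,y\in H$. By the preceding observation, $x\in A(f)$ and $y\in A(m)$. Hence

$$\mu(c)\ R_c\ (\mu(f),y)\ R_c\ (x,y),$$

where the first comparison holds by $m$'s choice, and the second by $f$'s choice and (2). This contradicts $(x,y)\,P_c\,\mu(c)$. ∎

**Proof of Part (ii).** Since $c=\{f,m\}$ violates RF, there are hospitals $a,h$ with $a\,P_f\,h$ and $(h,h)\,P_c\,(a,h)$. By (1), also $(a,a)\,P_c\,(h,a)$. So whenever $c$ is split between $a$ and $h$, it would like $f$ to join $m$.

*The profile.* Reserve two seats at $a$ and two at $h$. Choose two *juniors* $d_a,d_h$ outside $c$, with *homes* $a$ and $h$ respectively. Call the remaining doctors outside $c$ *seniors*, and give them homes that exactly fill the unreserved seats. Let each single rank his or her home first, and let

$$\text{seniors}\ \succ\ f\ \succ\ \text{juniors}\ \succ\ m .$$

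Hospitals may have any responsive preferences for this ranking. The other couples are handled as follows.

- In case (a), the juniors are singles, and the homes of each other couple form its first-ranked pair. These couples head the ranking, one couple after another. This is possible because they leave room, which also gives $|S|+2\ge 2|H|$.
- In case (b), the juniors are two singles or a couple, which is possible because $|D|\ge4$. Each other couple is made responsive, with both members ranking their homes first.

In both cases, partners outside $c$ are both seniors or both juniors, and we order them as their labels require.

*No weakly stable matching.* Suppose $\mu$ is weakly stable. By Remark 2, every seat is filled. Moreover:

> (∗) A doctor outside $c$ who is away from home outranks nobody at that home, except possibly his or her partner.

For singles and members of responsive couples, this is Remark 1(b). In case (a), the other couples are never away. Otherwise the highest-ranked couple not at home would find, in every hospital, two seats held by its own members or by doctors below both of them. It would then block by moving home, displacing only such doctors.

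Now count seats. If a hospital had fewer seniors than it is home to, one of those seniors would be away while a non-senior held a seat there, contrary to (∗). So every hospital has at least, and hence exactly, as many seniors as it is home to. This leaves two seats at $a$ and two at $h$ for $f$, $m$ and the juniors.

If $f$ and $m$ are together at $z\in\{a,h\}$, then $d_z$ is away and outranks $m$, contrary to (∗). If they are apart, then $f$ can join $m$ by displacing a junior, which is a non-package block by Remark 1(b). Either way, we have a contradiction. ∎

### 7.2 Proof of Theorem 2

**Proof of Part (i).** Since EAF implies RF, the outcome $\mu$ of serial dictatorship can have only package blocks. Suppose $((h,h),c)$ is one. As in Appendix 7.1, $h\in A(f)$. Since $\mu(f)\ne h$, it follows that $\mu(f)\,P_f\,h$. Also $\mu(m)\in A(m)\subseteq A(f)$, so $\mu(f)\,R_f\,\mu(m)$. EAF now gives $\mu(c)\,P_c\,(h,h)$, a contradiction. ∎

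**Proof of Part (ii).** In case (b), let each other couple rank $H^2$ lexicographically, with its higher-ranked member's hospital deciding first. Let it rank the pairs containing $\emptyset$ below these, by the same rule. Such a preference is responsive and satisfies EAF.

If $c$ violates RF, the construction in Appendix 7.1 applies. So assume that $c$ satisfies RF, and take $a,b,h$ with

$$a\,P_f\,h,\qquad a\,R_f\,b,\qquad (h,h)\,P_c\,(a,b).$$

RF gives $b\ne h$. Let $K=\{a,b,h\}$, which has two or three elements.

Repeat the construction with top-heavy hospitals, two reserved seats at each hospital of $K$, and $2|K|-2$ juniors. In case (a), the juniors are singles; there are enough because $|S|+2\ge2|H|$. In case (b), take whole couples for as long as possible and then singles, so that no couple is divided between juniors and seniors. Give the juniors homes that fill the reserved seats once $f$ is placed at $a$ and $m$ at $b$.

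Suppose $\mu$ is stable. Statement (∗) and the count of seats hold as before, so $f$, $m$ and the juniors occupy two seats at each hospital of $K$.

If $\mu(f)\ne a$, then $a$ has a junior. Since $a$ is $f$'s best hospital in $K$, moving $f$ there is a block, by (2) and Remark 1(b). Hence $\mu(f)=a$.

If $\mu(m)\ne b$, then $m$'s hospital has fewer juniors than it is home to. One of them is away and outranks $m$, contrary to (∗). Hence $\mu(c)=(a,b)$, and $h$ has two juniors. Being top-heavy, $h$ prefers $\{f,m\}$ to these two, so $((h,h),c)$ blocks $\mu$, a contradiction. ∎
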